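\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\bc}{\mathbb{C}}
\newcommand{\be}{\mathbb{E}}
\newcommand{\bp}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Stable uncertainty principles for generalized Walsh bases]{On sharp and stable uncertainty principles for generalized Walsh bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We improve the uncertainty principle of Dutkay, Picioroaga and Silvestrov for the generalized Walsh transform $T=A^{\otimes p}$ on signals of length $M=N^p$. The best lower bound for $|\supp f|\cdot|\supp Tf|$ is $\mu(A)^p$, where $\mu(A)$ is the uncertainty constant of $A$, and it equals $M$ for almost every $A$. Our main result is that this bound is stable. For almost every $A$ it still holds when only the entries of modulus at least $M^{-C}\|f\|$ are counted. For every $A$ the same is true with an arbitrarily small loss in the exponent. We locate the threshold beyond which the stability constant must be a power of $M$. As an application we recover sparse signals in the optimal range with $O(M\log M)$ operations.
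\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The Walsh basis of $L^2[0,1]$ is built from the $2\times2$ Hadamard matrix. By means of representations of the Cuntz algebras, Dutkay, Picioroaga and Song \cite{DPS14} obtained a similar basis from any $N\times N$ unitary matrix $A$ with constant first row. On step functions with $M=N^p$ steps, expansion in such a basis amounts to a multiplication by a tensor power, and $T=A^{\otimes p}$ is called a generalized Walsh transform. Its use in signal recovery depends on how sparse $f$ and $Tf$ can be at the same time.

For the Fourier transform the answer is the inequality $|\supp f|\cdot|\supp\hat f|\geq M$, see \cite{DS89}. For other unitary matrices there is a bound in terms of the largest entry, the coherence \cite{EB02}. Dutkay, Picioroaga and Silvestrov \cite{DPS18} proved a bound of this type for $T$. It has the form $M^\alpha$, with $\alpha<1$ unless $\sqrt N A$ is a Hadamard matrix. Coherence bounds have stable versions, which apply to signals that are only approximately sparse, see \cite{GJ11}, \cite{WW21}, \cite{Ayo26}. For $T$ these stop at $M^\alpha$ as well. Entropic uncertainty relations \cite{MU88}, which are additive under tensor products \cite{Sch18}, can reach further, but they too reach $M$ only in the Hadamard case. In another direction, the algebraic arguments of Tao \cite{Tao05} and Meshulam \cite{Mes06} give sharper inequalities for exact supports on abelian groups, without an estimate of their stability.

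In Section \ref{s2} we adapt Meshulam's argument to show that the best bound for $T$ is $\mu(A)^p$, with $\mu(A)$ as in \eqref{eqmu} below, and we show that $\mu(A)=N$ for almost every $A$. In Section \ref{s3} we analyze a combinatorial game, which is the new tool of this paper. We use it in Section \ref{s4} to prove the main result, Theorem \ref{thmain}. For almost every $A$, it gives a constant $C=C(A)$ such that, for all $p$ and all unit vectors $f$,
\begin{equation}\label{eqintro}
\big|\{x:|f(x)|\geq M^{-C}\}\big|\cdot\big|\{y:|Tf(y)|\geq M^{-C}\}\big|\geq M.
\end{equation}
For an arbitrary $A$ and $0<\delta<1$, it gives \eqref{eqintro} with $\mu(A)^{(1-\delta)p}$ on the right and $C=O_A(\delta^{-2})$. In Section \ref{s5} we turn to sparse signals, and give an efficient recovery algorithm of the kind asked for in \cite[Remark 5.5]{DPS18}. In Section \ref{s6} we show that stability with a bounded constant ends at the entropic bound, and that from there on a power of $M$ is necessary. We know of no earlier polynomial estimate in this range.

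We now fix the notation and recall the results to be improved. Let $N\geq2$, let $D=\{0,\dots,N-1\}$, and let $A=(a_{ij})_{i,j\in D}$ be unitary with $a_{0j}=1/\sqrt N$ for all $j$. If $n=n_1+n_2N+\dots+n_pN^{p-1}$ and $x=\sum_k x_kN^{-k}$ are written in base $N$, the $n$th generalized Walsh function is $W_n^A(x)=N^{p/2}a_{n_1x_1}\cdots a_{n_px_p}$. A signal of length $M=N^p$ is a function $f:D^p\to\bc$, that is, an element of $(\bc^N)^{\otimes p}$, and
$$Tf(y)=A^{\otimes p}f(y)=\sum_{x\in D^p}a_{y_1x_1}\cdots a_{y_px_p}f(x),\quad(y\in D^p).$$
We write $\|f\|$ for the $\ell^2$ norm, $\chi_S$ for the characteristic function of $S$, and $e_j$ for the canonical vectors. Define $\alpha$ by $\max_{i,j}|a_{ij}|=N^{-\alpha/2}$. Following \cite{DPS18}, the \emph{uncertainty constant} of a unitary matrix is
\begin{equation}\label{eqmu}
\mu(A)=\min_{v\neq0}|\supp v|\cdot|\supp Av|.
\end{equation}
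It satisfies $N^\alpha\leq\mu(A)\leq N$.

\begin{theorem}\label{thdps}\cite[Theorem 5.1]{DPS18}
Every signal $f\neq0$ satisfies
$$|\supp f|\cdot|\supp Tf|\geq N^{p\alpha}.$$
\end{theorem}

\begin{theorem}\label{thgj}\cite[Theorem A]{GJ11}
If $S,\Sigma\subset D^p$ and $|S||\Sigma|<N^{p\alpha}$, then every signal $f$ satisfies
$$\|f\|\leq\Big(1+\frac1{1-(|S||\Sigma|N^{-p\alpha})^{1/2}}\Big)\big(\|\chi_{S^c}f\|+\|\chi_{\Sigma^c}Tf\|\big).$$
\end{theorem}

The constant first row matters only in the statements about almost every $A$. All our other results hold for any unitary matrix $A$.

\section{The uncertainty constant of a tensor product}\label{s2}

In this section we find the best constant in Theorem \ref{thdps}. The inequality $\leq$ below is \cite[Proposition 5.10]{DPS18}. For the converse we use the count of rows and columns that Meshulam used for subgroups and quotients in \cite[Proposition 1.3]{Mes06}.

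\begin{proposition}\label{prmult}
If $A$ and $B$ are unitary, then $\mu(A\otimes B)=\mu(A)\mu(B)$. In particular, $\mu(A^{\otimes p})=\mu(A)^p$.
\end{proposition}

\begin{proof}
The tensor product of two minimizers gives $\leq$. For the converse, regard a non-zero vector as a matrix $F$, whose transform is $AFB^t$. Suppose $Z=FB^t$ has $r$ non-zero rows and $c$ non-zero columns. Then $F$ has $r$ non-zero rows, each with at least $\mu(B)/c$ non-zero entries. Likewise $AZ$ has $c$ non-zero columns, each with at least $\mu(A)/r$ non-zero entries. Multiplying the two counts gives the result.
\end{proof}

\begin{definition}
We say that $A$ has \emph{only trivial minimizers} if every $v$ which attains the minimum in \eqref{eqmu} has $|\supp v|=1$ or $|\supp Av|=1$.
\end{definition}

This is automatic when $\mu(A)$ is $1$ or a prime, and so whenever $N\leq3$. We show that it is also the typical case. Fix a real orthogonal matrix $A_0$ with constant first row $1/\sqrt N$. The unitary matrices with this first row are $(1\oplus U)A_0$ with $U\in U(N-1)$, and the real ones correspond to $U\in O(N-1)$. ``Almost every'' refers to the Haar measure on either group.

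\begin{proposition}\label{prgen}
If all minors of $A$ are non-zero, then $\mu(A)=N$ and $A$ has only trivial minimizers. This is the case for almost every $A$, real or complex.
\end{proposition}

\begin{proof}
Let $k=|\supp v|\geq1$ and $l=|\supp Av|$. As in \cite{Tao05}, if $Av$ had $k$ zeros then a $k\times k$ minor would vanish. So $k+l\geq N+1$ and $kl\geq N+(k-1)(l-1)$. Since $\mu(A)\leq N$, the first statement follows.

Each minor is a real analytic function of $U$. The groups $U(N-1)$ and $SO(N-1)$ are connected, and the two components of $O(N-1)$ differ by the sign of a row. So it is enough to find, for given $I,J\subset D$ of size $k$, one real $A$ whose rows in $I$ span a space that projects onto the coordinates in $J$. If $0\in I$, this span can be any $k$-dimensional space containing $\mathbf 1=(1,\dots,1)$. We take the span of $\mathbf1$ and of $k-1$ of the vectors $e_j$, $j\in J$. If $0\notin I$, then $k<N$ and the span can be any $k$-dimensional space orthogonal to $\mathbf1$. We fix $j_0\notin J$ and take the span of the vectors $e_j-e_{j_0}$, $j\in J$.
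\end{proof}

\section{A counting game}\label{s3}

The proof of Proposition \ref{prmult} only distinguishes zero from non-zero entries. To find many \emph{large} entries of $f$ and $Tf$, we will repeatedly fix and release digits of $x$ and of $y$. Each time a digit is fixed, a constant factor is lost in norm, so we can afford only $O(p)$ such steps. In this section we isolate the combinatorial problem.

\begin{definition}
Fix $m\geq1$ \emph{sites}. A \emph{mark} is a digit in $D$ together with a label, \emph{time} or \emph{frequency}. A \emph{board} is a placement of marks on some of the sites, at most one on each. A word $x\in D^m$ \emph{fits the time marks} of a board if $x_k=d$ whenever site $k$ carries the time mark $d$. Fitting the frequency marks is defined in the same way.

A \emph{play} starts from the empty board and consists of moves of two kinds. In an \emph{erasure}, the player removes a mark. In a \emph{writing}, the player points to an empty site and is offered two sets $X,Y\subset D$. The player then puts on that site either a time mark from $X$ or a frequency mark from $Y$. For $\nu\geq1$, a \emph{$\nu$-rule} prescribes each offer, as a function of the site and of all the earlier moves, so that always $|X||Y|\geq\nu$.
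\end{definition}

A rule that could foresee the player's intention would offer a small $X$ when time marks are wanted, and a small $Y$ when frequency marks are wanted. Our player hides the intention by following a random walk. Let $K\geq1$, let $k_1$ be uniform in $\{1,\dots,K\}$, and let $\xi_1,\xi_2,\dots$ be fair signs $\pm1$, all independent. Put $k_{t+1}=k_t+\xi_t$ if this number is in $\{1,\dots,K\}$, and $k_{t+1}=k_t$ otherwise. Call $t$ a \emph{right exit} if $(k_t,\xi_t)=(K,+)$ and a \emph{left exit} if $(k_t,\xi_t)=(1,-)$. The transition matrix is symmetric, so every $k_t$ is uniform, and each of these two events has probability $1/(2K)$.

\begin{lemma}\label{lewalk}
For $1\leq s\leq n$, let $Z_s^+$ be the number of right exits $t\in[s,n]$ such that $k_u\neq k_s$ for all $s<u\leq t$. Define $Z_s^-$ in the same way with left exits. There are numbers $z_s\geq0$ with $\sum_{s=1}^nz_s\geq n-K(K-1)$ such that, for both signs and every $k$,
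$$\be[Z_s^\pm\mid k_s=k,\ \xi_s=\pm]\geq z_s.$$
\end{lemma}

\begin{proof}
By reflection it is enough to treat the sign $+$. Let $\tau_k$ be the number of steps in which the walk started at $K$ first reaches $k$. We claim that the conditional expectation equals $\bp(\tau_k\leq n-s)$. For $k=K$ both are $1$. For $k<K$, let $q_r(i,j)$ be the probability of going from $i$ to $j$ in $r$ steps while staying in $\{k+1,\dots,K\}$. It is symmetric in $i$ and $j$. The time $t=s$ is not a right exit, and for $1\leq r\leq n-s$ the time $t=s+r$ is counted in $Z_s^+$ with probability
$$\tfrac12q_{r-1}(k+1,K)=\tfrac12q_{r-1}(K,k+1)=\bp(\tau_k=r).$$
This proves the claim.

Since $\tau_k\leq\tau_1$, we may take $z_s=\bp(\tau_1\leq n-s)$, and then $\sum_s(1-z_s)\leq\be\tau_1$. The expected time $t_i$ for passing from $i\geq2$ to $i-1$ satisfies $t_K=2$ and $t_i=1+(t_{i+1}+t_i)/2$ for $i<K$. Hence $t_i=2(K-i+1)$ and $\be\tau_1=K(K-1)$.
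\end{proof}

\begin{theorem}\label{thgame}
Fix a $\nu$-rule on $m$ sites and $0<\delta<1$. Let $S,\Sigma\subset D^m$. Suppose that, on every board that can be reached with at most $17m/\delta^2$ writings, some word in $S$ fits the time marks and some word in $\Sigma$ fits the frequency marks. Then
$$|S||\Sigma|\geq\nu^{(1-\delta)m}.$$
\end{theorem}

\begin{proof}
Put
$$b=\lceil\delta m/4\rceil,\qquad K=\lfloor(m+1)/b\rfloor-1,\qquad n=\lfloor2K^2/\delta\rfloor.$$
Then $(K+1)b\leq m+1$ and $(K+2)b\geq m+2$. Since $b-1<\delta m/4$, we get $K\geq1$ and
\begin{equation}\label{eqpar}
(1-\delta/2)m\leq Kb\leq m,\qquad K(K-1)/n\leq\delta/2.
\end{equation}

\emph{A random play.} The play has $n$ rounds. At the start of round $t$, the marks on the board form $K-1$ groups of $b$ marks, numbered by $\{1,\dots,K\}\setminus\{k_t\}$. The groups numbered below $k_t$ consist of frequency marks, and those above $k_t$ of time marks. So there are $m-(K-1)b\geq2b-1$ empty sites.

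The player always points to the first empty site in a fixed order, and draws the digit uniformly from $X$ for a time mark, or uniformly from $Y$ for a frequency mark. To begin, the player draws $k_1$ uniformly and writes the $K-1$ initial groups in order. Round $t$ has three parts.
\begin{enumerate}
\item Draw a uniformly random arrangement $(\sigma_1,\dots,\sigma_{2b})$ of $b$ plus signs and $b$ minus signs, independently of the past. For $j=1,\dots,2b-1$, write a frequency mark if $\sigma_j=+$ and a time mark if $\sigma_j=-$.
\item Put $\xi_t=-\sigma_{2b}$. Exactly $b$ of the new marks have the sign $\xi_t$. They become group number $k_t$, and the other $b-1$ new marks are erased.
\item Erase group number $k_{t+1}$.
\end{enumerate}
The $\xi_t$ are independent fair signs, so $(k_t)$ is the walk described above. After part (iii) the board has the form required for round $t+1$. The number of writings is
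$$(K-1)b+(2b-1)n\leq m+\frac{4K^2b}{\delta}\leq m+\frac{4m^2}{b\delta}\leq\frac{17m}{\delta^2},$$
so the hypothesis applies to every board of this play.

\emph{The gain in one round.} Let $(\sigma_j)$ be the signs and $(X_j,Y_j)$ the offers in round $s$. Define
$$G_s^+=\sum_{j=1}^{2b-1}\chi_{\{\sigma_j=+,\ \sigma_{2b}=-\}}\log|Y_j|,\qquad G_s^-=\sum_{j=1}^{2b-1}\chi_{\{\sigma_j=-,\ \sigma_{2b}=+\}}\log|X_j|.$$
Only the writings that enter the new group contribute to these sums. Condition on everything before round $s$, on $\sigma_1,\dots,\sigma_{j-1}$, and on the first $j-1$ digits of round $s$. This determines $X_j$ and $Y_j$, while $(\sigma_j,\dots,\sigma_{2b})$ is a uniformly random arrangement of the remaining signs. Exchanging $\sigma_j$ and $\sigma_{2b}$ shows that the events $\{\sigma_j=+,\ \sigma_{2b}=-\}$ and $\{\sigma_j=-,\ \sigma_{2b}=+\}$ have the same conditional probability $\pi_j$. Moreover $\be\pi_j=b/(2(2b-1))$. Therefore
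\begin{equation}\label{eqgain}
\be G_s^++\be G_s^-=\sum_{j=1}^{2b-1}\be\big[\pi_j\log(|X_j||Y_j|)\big]\geq\frac b2\log\nu.
\end{equation}

\emph{The entropy at an exit.} Let $\omega$ consist of $k_1$ and the signs of all the rounds. It determines the site and the label of every move, so once $\omega$ is fixed only the digits are random. Fix $\omega$ and let $t\leq n$ be a right exit. Just before part (iii) of round $t$, the board carries $Kb$ frequency marks. Their digits form a random word which takes at most $|\Sigma|$ values, so its Shannon entropy is at most $\log|\Sigma|$.

Expand this entropy by the chain rule, in the order in which the marks were written. Each term can only decrease if we condition on all the digits written earlier, including those that have been erased. Under that conditioning the digit is uniform in the set $Y$ that was offered for it. Hence the entropy is at least the sum of $\be[\log|Y|\mid\omega]$ over the $Kb$ marks. The group made in round $s\leq t$ is still present exactly when $k_u\neq k_s$ for all $s<u\leq t$. We drop the non-negative terms of the initial groups and sum over all right exits $t\leq n$. This gives
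$$\#\{\text{right exits }t\leq n\}\cdot\log|\Sigma|\geq\sum_{s=1}^nZ_s^+\,\be[G_s^+\mid\omega].$$
The variable $G_s^+\geq0$ is determined by the play up to the end of round $s$, and it vanishes unless $\xi_s=+$. The signs $\xi_{s+1},\xi_{s+2},\dots$ are independent of that part of the play. Taking expectations and using Lemma \ref{lewalk}, we obtain
$$\frac n{2K}\log|\Sigma|\geq\sum_{s=1}^n\be[Z_s^+G_s^+]\geq\sum_{s=1}^nz_s\,\be G_s^+.$$
The left exits give the same inequality with $S$ and $G_s^-$. We add the two and use \eqref{eqgain}, Lemma \ref{lewalk} and \eqref{eqpar}:
$$\log(|S||\Sigma|)\geq Kb\Big(1-\frac{K(K-1)}n\Big)\log\nu\geq(1-\delta/2)^2m\log\nu\geq(1-\delta)m\log\nu.$$
\end{proof}

\section{Stable uncertainty principles for Walsh transforms}\label{s4}

In this section we prove the main result. For $f\neq0$ and $\eps>0$, let
$$\supp_\eps f=\{x\in D^p:|f(x)|\geq\eps\|f\|\}.$$
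We first attach a constant to $A$. Call a pair $X,Y\subset D$ \emph{annihilating} if no $v\neq0$ has $\supp v\subset X$ and $\supp Av\subset Y$. For such a pair the quadratic form
\begin{equation}\label{eqform}
\sum_{d\notin X}|v_d|^2+\sum_{d\notin Y}|(Av)_d|^2,\quad(v\in\bc^N),
\end{equation}
is positive definite. Let $\eta>0$ be the least eigenvalue of any of these finitely many forms, and put
$$\gamma=\gamma(A)=\sqrt{\eta/(2N)}.$$
The pair $(\emptyset,D)$ shows that $\eta\leq1$, so $\gamma^2<1/N$.

Let $P_{k,d}$ and $Q_{k,d}$ be the operators on $(\bc^N)^{\otimes p}$ which act in the $k$th factor as the orthogonal projections onto $e_d$ and $A^*e_d$, respectively. For a board $c$ on the sites $1,\dots,p$, let $\Pi_c$ be the product of the $P_{k,d}$ over its time marks and the $Q_{k,d}$ over its frequency marks. These projections commute, because they act in different factors. Given a unit vector $f$, the \emph{weight} of $c$ is $w(c)=\|\Pi_cf\|$. The empty board has weight $1$.

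\begin{lemma}\label{leweight}
The weight has the following properties.
\begin{enumerate}
\item Erasing a mark does not decrease the weight.
\item Let $w(c)>0$ and let $k$ be an empty site of $c$. Let $X(c,k)$ be the set of digits whose addition at $k$ as a time mark leaves weight at least $\gamma w(c)$. Define $Y(c,k)$ in the same way with frequency marks. Then the pair $X(c,k),Y(c,k)$ is not annihilating. In particular $|X(c,k)||Y(c,k)|\geq\mu(A)$.
\item If $w(c)\geq\gamma^L$ and $\eps\leq\gamma^{L+p}$, then some word in $\supp_\eps f$ fits the time marks of $c$, and some word in $\supp_\eps Tf$ fits its frequency marks.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) holds because the factors of $\Pi_c$ are commuting projections.

(ii) Let $g=\Pi_cf$, $X=X(c,k)$ and $Y=Y(c,k)$. By the definition of these sets,
$$\sum_{d\notin X}\|P_{k,d}g\|^2+\sum_{d\notin Y}\|Q_{k,d}g\|^2<2N\gamma^2\|g\|^2=\eta\|g\|^2.$$
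The left side is the sum of \eqref{eqform} over the vectors $v$ obtained from $g$ by fixing all the variables but the $k$th. For an annihilating pair it would be at least $\eta\|g\|^2$.

(iii) Erase the frequency marks. By (i), the sum of $|f(x)|^2$ over the words $x$ that fit the time marks is at least $\gamma^{2L}$. It has at most $N^p\leq\gamma^{-2p}$ terms, so one of them is at least $\eps^2$. Erasing the time marks instead gives the statement for $Tf$.
\end{proof}

\begin{theorem}\label{thmain}
Let $A$ be an $N\times N$ unitary matrix, $p\geq1$ and $T=A^{\otimes p}$. Let $f$ be a non-zero signal.
\begin{enumerate}
\item For every $0<\delta<1$,
$$|\supp_\eps f|\cdot|\supp_\eps Tf|\geq\mu(A)^{(1-\delta)p},\quad\text{where }\eps=\gamma^{18p/\delta^2}.$$
\item There is a constant $C_N$, depending only on $N$, such that if $A$ has only trivial minimizers, then
$$|\supp_\eps f|\cdot|\supp_\eps Tf|\geq\mu(A)^p,\quad\text{where }\eps=\gamma^{C_Np}.$$
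\item If all minors of $A$ are non-zero, and so for almost every $A$, the lower bound in \textup{(ii)} holds and equals $N^p$.
\end{enumerate}
\end{theorem}

In each case $\eps$ is a fixed negative power of $M=N^p$. By Proposition \ref{prmult}, the bound $\mu(A)^p$ cannot be increased for any $A$, $p$ or $\eps$.

\begin{proof}
Assume $\|f\|=1$. Write $\mu=\mu(A)$, $S=\supp_\eps f$ and $\Sigma=\supp_\eps Tf$.

(i) When the board is $c$ and the player points to $k$, offer $X(c,k)$ and $Y(c,k)$. By Lemma \ref{leweight}(i) and (ii), the weight after $j$ writings is at least $\gamma^j$, and this is a $\mu$-rule. Lemma \ref{leweight}(iii) with $L=17p/\delta^2$ shows that $S$ and $\Sigma$ satisfy the hypothesis of Theorem \ref{thgame}, which gives the inequality.

(ii) Every pair $X,Y$ which is not annihilating satisfies
\begin{equation}\label{eqalt}
|X||Y|\geq\mu+1\quad\text{or}\quad\max(|X|,|Y|)\geq\mu.
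\end{equation}
Indeed, if $|X||Y|=\mu$, then $X=\supp v$ and $Y=\supp Av$ for a minimizer $v$, so one of the two sets has one element and the other has $\mu$. Offers of the first kind will pay for the loss in Theorem \ref{thgame}. Offers of the second kind will let us remove a site with no loss.

For $0<\delta<1/2$ put $V=N^\delta\delta^{-\delta}(1-\delta)^{-(1-\delta)}$. By the usual bound for sums of binomial coefficients, a Hamming ball of radius $\delta m$ in $D^m$ has at most $V^m$ elements. Since $V\to1$ as $\delta\to0$ and $\mu\leq N$, we can fix $\delta$, depending only on $N$, such that
\begin{equation}\label{eqdelta}
(\mu+1)^{1-\delta}\geq\mu V^2.
\end{equation}
Let $C_N=18/\delta^3$ and $L=17p/\delta^3$, so that $\eps\leq\gamma^{L+p}$.

For a board $z$, let $m(z)$ be the number of its empty sites. Let $S(z)$ be the set of words in $S$ that fit its time marks, and $\Sigma(z)$ the set of words in $\Sigma$ that fit its frequency marks. Call $z$ \emph{deficient} if
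$$|S(z)||\Sigma(z)|<\mu^{m(z)}.$$
Adding a frequency mark at an empty site $k$ does not change $S(z)$, and different digits give disjoint subsets of $\Sigma(z)$. The symmetric statement holds for time marks. Hence:

\smallskip
$(*)$ If $z$ is deficient and $k$ is an empty site, then among any $\mu$ distinct marks with the same label there is one whose addition at $k$ leaves $z$ deficient.
\smallskip

Suppose the inequality in (ii) fails, so that the empty board is deficient. Among the deficient boards $z$ with
\begin{equation}\label{eqinv}
w(z)\geq\gamma^{17(p-m(z))/\delta^3},
\end{equation}
choose one for which $m=m(z)$ is least. By Lemma \ref{leweight}(iii), the sets $S(z)$ and $\Sigma(z)$ are not empty, so $m\geq1$.

We define a rule for the game on the $m$ empty sites of $z$. The rule maintains a deficient board $z'$ which extends $z$, starting with $z'=z$. The sites marked in $z'$ but not in $z$ are called \emph{frozen}. The \emph{true board} $c$ consists of $z'$ and the player's marks on the sites that are not frozen. When the player points to $k$, the rule answers as follows.
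\begin{itemize}
\item If $k$ is frozen, it offers $X=Y=D$.
\item If $k$ is not frozen and $|X(c,k)||Y(c,k)|\geq\mu+1$, it offers these two sets.
\item Otherwise, by \eqref{eqalt} and $(*)$, there is a time mark from $X(c,k)$ or a frequency mark from $Y(c,k)$ whose addition at $k$ leaves $z'$ deficient. The rule adds the first such mark to $z'$, which freezes $k$, and offers $X=Y=D$.
\end{itemize}
An erasure does not decrease $w(c)$, and a writing multiplies it by at least $\gamma$. So $w(c)$ stays positive and the rule is well defined. Since $N^2\geq\mu+1$, it is a $(\mu+1)$-rule.

In any play with at most $17m/\delta^2$ writings, we have
$$w(z')\geq w(c)\geq\gamma^{17(p-m+\delta m)/\delta^3}\geq\gamma^L.$$
If $\delta m$ or more sites were frozen, then $z'$ would be a deficient board satisfying \eqref{eqinv} with $m(z')<m$, contrary to the choice of $z$. So fewer than $\delta m$ sites are frozen. Since $c$ extends $z$, Lemma \ref{leweight}(iii) gives a word in $S(z)$ that fits the time marks of $c$, and a word in $\Sigma(z)$ that fits its frequency marks. On the $m$ sites of the game, the player's board differs from $c$ only at frozen sites.

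Restrict the words of $S(z)$ and $\Sigma(z)$ to these $m$ sites, and let $S'$ and $\Sigma'$ be the Hamming neighborhoods of radius $\delta m$ of the two resulting sets. We have shown that $S'$ and $\Sigma'$ satisfy the hypothesis of Theorem \ref{thgame}. Therefore
$$(\mu+1)^{(1-\delta)m}\leq|S'||\Sigma'|\leq V^{2m}|S(z)||\Sigma(z)|<(\mu V^2)^m,$$
which contradicts \eqref{eqdelta}.

(iii) follows from (ii) and Proposition \ref{prgen}.
\end{proof}

We obtain the following counterpart of Theorem \ref{thgj}.

\begin{corollary}\label{costable}
Let $S,\Sigma\subset D^p$ satisfy $|S||\Sigma|<\mu(A)^{(1-\delta)p}$, where $0<\delta<1$. Then every signal $f$ satisfies
$$\|f\|\leq\gamma^{-18p/\delta^2}\max\big(\|\chi_{S^c}f\|_\infty,\|\chi_{\Sigma^c}Tf\|_\infty\big).$$
If $A$ has only trivial minimizers, this holds with the constant $\gamma^{-C_Np}$ whenever $|S||\Sigma|<\mu(A)^p$.
\end{corollary}

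\begin{proof}
Let $f\neq0$ and take $\eps$ as in Theorem \ref{thmain}. Then either $\supp_\eps f$ contains a point outside $S$, or $\supp_\eps Tf$ contains a point outside $\Sigma$.
\end{proof}

\section{A fast recovery algorithm}\label{s5}

In this section a sparse signal $f$ is to be found from the values of $Tf$ outside a known set $\Sigma$ of lost frequencies. In \cite[Theorem 5.4]{DPS18} uniqueness is proved when $2|\supp f||\Sigma|<N^{p\alpha}$. Corollary \ref{costable}, applied to $f-g$ with $S=\supp(f-g)$, enlarges this range and bounds the effect of noise.

\begin{corollary}\label{corec}
Let $f$ and $g$ have at most $s$ non-zero entries each. If $A$ has only trivial minimizers and $2s|\Sigma|<\mu(A)^p$, then
$$\|f-g\|\leq\gamma^{-C_Np}\|\chi_{\Sigma^c}(Tf-Tg)\|_\infty.$$
For arbitrary $A$ and $0<\delta<1$, this holds with the constant $\gamma^{-18p/\delta^2}$ when $2s|\Sigma|<\mu(A)^{(1-\delta)p}$.
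\end{corollary}

The range is optimal up to rounding. Indeed, let $u$ be a minimizer for $T$, let $\Sigma=\supp Tu$ and let $s=\lceil|\supp u|/2\rceil$. Then $u$ is the difference of two signals with at most $s$ non-zero entries each, whose transforms agree outside $\Sigma$.

For the algorithm we borrow two ideas from coding theory: the generalized distance of Forney \cite{For66}, and multistage decoding of concatenated codes, as used for Reed--Muller codes in \cite{SB95}.

\begin{theorem}\label{thalg}
Let $A$ be any $N\times N$ unitary matrix. If $2|\supp f||\Sigma|<\mu(A)^p$, then $f$ can be computed from $\Sigma$ and $\chi_{\Sigma^c}Tf$ with $O(M\log M)$ exact arithmetic operations and comparisons. The implied constant depends only on $N$.
\end{theorem}

\begin{proof}
Write $\mu=\mu(A)$. For signals $r,g$ and a function $\rho:D^p\to[0,1]$, define the \emph{cost}
$$\Delta(r,\rho;g)=\sum_{x:\,g(x)=r(x)}(1-\rho(x))+\sum_{x:\,g(x)\neq r(x)}(1+\rho(x)).$$
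By recursion on $p$, we construct a procedure with input $(\Sigma,r,\rho)$ which returns $g$ whenever
\begin{equation}\label{eqdec}
\supp A^{\otimes p}g\subset\Sigma\quad\text{and}\quad|\Sigma|\,\Delta(r,\rho;g)<\mu^p.
\end{equation}
This is enough: take $r=T^*(\chi_{\Sigma^c}Tf)$ and $\rho\equiv1$. Then $g=r-f$ has cost $2|\supp f|$ and satisfies \eqref{eqdec}.

For $p=0$ a signal is a number. If $\Sigma=\emptyset$ we return $0$. Otherwise \eqref{eqdec} gives $\Delta<1$, so $g=r$, and we return $r$.

Let $p\geq1$. For $x\in D^{p-1}$ and $i\in D$, put
$$g_x=g(\cdot,x)\in\bc^N,\qquad g^i(x)=(Ag_x)_i,\qquad\Sigma_i=\{y\in D^{p-1}:(i,y)\in\Sigma\}.$$
Then $\supp A^{\otimes(p-1)}g^i\subset\Sigma_i$. List the digits as $i_1,\dots,i_N$ in decreasing order of $|\Sigma_i|$, so that $|\Sigma_{i_l}|\leq|\Sigma|/l$. We compute $g^{i_l}$ for $l=N,N-1,\dots,1$.

At stage $l$, the vector $g_x$ belongs to the known affine space
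$$E_x=\{v\in\bc^N:(Av)_{i_k}=g^{i_k}(x)\text{ for all }k>l\}.$$
Let $\Delta_x(v)$ be the cost of $v$ with respect to $r(\cdot,x)$ and $\rho(\cdot,x)$. If $v\neq v'$ are in $E_x$, then $|\supp A(v-v')|\leq l$, so they differ in at least $\kappa=\mu/l$ places. At each of these places one of them differs from $r$. Hence
\begin{equation}\label{eqdist}
\Delta_x(v)+\Delta_x(v')\geq2\kappa.
\end{equation}
We find a minimizer $\hat v$ of $\Delta_x$ on $E_x$ in a bounded number of operations: for each $J\subset D$, find one element of $E_x$ that agrees with $r(\cdot,x)$ on $J$, if there is one, and keep the cheapest of these. Put
$$r'(x)=(A\hat v)_{i_l},\qquad\rho'(x)=\max\big(0,1-\Delta_x(\hat v)/\kappa\big).$$
If $r'(x)=g^{i_l}(x)$, then $1-\rho'(x)\leq\Delta_x(\hat v)/\kappa\leq\Delta_x(g_x)/\kappa$. Otherwise $\hat v\neq g_x$. Then \eqref{eqdist} and the minimality of $\hat v$ give
$$1+\rho'(x)=\max\big(1,2-\Delta_x(\hat v)/\kappa\big)\leq\Delta_x(g_x)/\kappa.$$
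Summing over $x$, we get
$$|\Sigma_{i_l}|\,\Delta(r',\rho';g^{i_l})\leq\frac{|\Sigma|}l\cdot\frac l\mu\,\Delta(r,\rho;g)<\mu^{p-1}.$$
So the procedure for $p-1$, with input $(\Sigma_{i_l},r',\rho')$, returns $g^{i_l}$.

After the $N$ stages we have $g_x=A^*(g^i(x))_{i\in D}$. We have made $N$ recursive calls and $O(N^p)$ other operations, so the total is $O(pN^p)$.
\end{proof}

\begin{remark}
Theorem \ref{thalg} concerns exact data. Corollary \ref{corec} bounds the conditioning of the recovery problem, but we do not claim that this particular algorithm is numerically stable.
\end{remark}

\section{Support vs.\ entropy and coherence}\label{s6}

In this section we compare Theorem \ref{thmain} with the entropic and coherence bounds, and show that a power of $M$ is the right order for the stability constant. For $R>1$, let $\Lambda_p(R)\in[1,\infty]$ be the least constant such that
$$\|f\|^2\leq\Lambda_p(R)\big(\|\chi_{S^c}f\|^2+\|\chi_{\Sigma^c}Tf\|^2\big)$$
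for all $f$ and all $S,\Sigma\subset D^p$ with $|S||\Sigma|<R^p$. For a unit vector $v\in\bc^N$ let $H(v)=-\sum_d|v_d|^2\log|v_d|^2$, and put
$$h(A)=\min_{\|v\|=1}\big(H(v)+H(Av)\big).$$
We have
$$N^\alpha\leq e^{h(A)}\leq\mu(A).$$
The first inequality is the theorem of Maassen and Uffink \cite{MU88}, and the second follows from $H(v)\leq\log|\supp v|$. Taking $v=e_j$ shows that $e^{h(A)}<N$ unless $\sqrt NA$ is a Hadamard matrix. So $e^{h(A)}<\mu(A)$ for every non-Hadamard $A$ whose minors are all non-zero.

The new part of the next theorem is the upper bound in (ii). The rest follows from standard arguments, and the link between entropy and operator norms used in (i) is the one in \cite{MU88}, \cite{Sch18}.

\begin{theorem}\label{thphase}
Let $R>1$.
\begin{enumerate}
\item If $R<e^{h(A)}$, then $\Lambda_p(R)\to1$ as $p\to\infty$.
\item If $e^{h(A)}<R<\mu(A)$, there are $c,C>0$ such that
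$$M^c\leq\Lambda_p(R)\leq M^C\quad\text{for all large }p.$$
If $A$ has only trivial minimizers, this also holds for $R=\mu(A)>e^{h(A)}$.
\item If $R>\mu(A)$, then $\Lambda_p(R)=\infty$ for all $p\geq1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The derivative of $u\mapsto\log\|v\|_{1/u}$ is the Shannon entropy of the probability vector proportional to $(|v_d|^{1/u})_d$. It is jointly continuous for $u\in[1/4,3/4]$ and $\|v\|=1$. Put $1/q=1/2+t$ and $1/q'=1/2-t$. As $t\downarrow0$ we get, uniformly in unit vectors $v$,
$$\log\|Av\|_{q'}-\log\|v\|_q=-t\big(H(v)+H(Av)\big)+o(t).$$
So we can fix a small $t>0$ with $\theta:=R^t\|A\|_{q\to q'}<1$. Since $q\leq q'$, Minkowski's inequality gives $\|A^{\otimes p}\|_{q\to q'}\leq\|A\|_{q\to q'}^p$, see \cite{Bec75}. By H\"older's inequality,
$$\|\chi_\Sigma T\chi_S\|_{2\to2}\leq(|S||\Sigma|)^t\|A\|_{q\to q'}^p\leq\theta^p.$$
Two orthogonal projections satisfy $\|P+Q\|\leq1+\|PQ\|$. With $P=\chi_S$ and $Q=T^*\chi_\Sigma T$, this gives $\Lambda_p(R)\leq(1-\theta^p)^{-1}$.

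(ii) The upper bounds follow from Corollary \ref{costable}. For the lower bound, let $v$ attain $h(A)$, let $f=v^{\otimes p}$, and fix $\beta>0$ with $h(A)+2\beta<\log R$. Put
$$S=\{x:|f(x)|^2\geq e^{-p(H(v)+\beta)}\},\qquad\Sigma=\{y:|Tf(y)|^2\geq e^{-p(H(Av)+\beta)}\}.$$
Then $|S||\Sigma|\leq e^{p(h(A)+2\beta)}<R^p$. Under the probability distribution $|f|^2$, the variable $-\log|f(x)|^2$ is a sum of $p$ independent, identically distributed, bounded variables with mean $H(v)$. By Hoeffding's inequality, $\|\chi_{S^c}f\|^2$ decays exponentially in $p$. The same holds for $\|\chi_{\Sigma^c}Tf\|^2$, because $Tf=(Av)^{\otimes p}$. Thus $\Lambda_p(R)$ grows at least exponentially in $p$.

(iii) Take $f=v^{\otimes p}$ with $v$ a minimizer in \eqref{eqmu}, $S=\supp f$ and $\Sigma=\supp Tf$.
\end{proof}

\begin{example}
Let
$$A=\begin{pmatrix}
\frac1{\sqrt3}&\frac1{\sqrt3}&\frac1{\sqrt3}\\[3pt]
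\frac1{\sqrt{14}}&\frac2{\sqrt{14}}&-\frac3{\sqrt{14}}\\[3pt]
\frac5{\sqrt{42}}&-\frac4{\sqrt{42}}&-\frac1{\sqrt{42}}
\end{pmatrix}.$$
The $2\times2$ minors of a $3\times3$ orthogonal matrix equal its entries up to sign, so all minors of $A$ are non-zero. Theorems \ref{thdps} and \ref{thgj} apply when $|S||\Sigma|<(14/9)^p$. Taking for $v$ the second row gives $e^{h(A)}<2.3$, so bounded constants are impossible already in the range $|S||\Sigma|<2.3^p$. Corollary \ref{costable} gives a polynomial constant in the whole range $|S||\Sigma|<3^p$.
\end{example}

\begin{example}
The gap can be almost as large as possible. The reflection that exchanges $e_0$ and $\mathbf1/\sqrt N$ has constant first row, and $a_{11}=1-1/(N-\sqrt N)$. The squares of the other entries of $Ae_1$ add up to $O(1/N)$, so $H(Ae_1)=O(\log N/N)$. By Proposition \ref{prgen}, an arbitrarily small perturbation with the same first row has all minors non-zero. For such a matrix
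$$N^\alpha\leq e^{h(A)}=1+O(\log N/N),$$
while Theorem \ref{thmain} holds with the bound $N^p$.
\end{example}

For matrices with a non-trivial minimizer we have obtained the exponent $1-\delta$ for every $\delta>0$, but not the endpoint. Does Theorem \ref{thmain}(ii) hold for every unitary matrix $A$, with a constant depending on $A$?

\end{document}
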